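\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\def\rep#1{(\ref{#1})}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cM{\mathcal{M}}

\begin{document}

\title{Which Losses of Stabilizability \\ a Continuous Tuner Can Overcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which compact sets of stabilizable, strictly proper, single-input single-output linear plants of bounded order can be regulated, from all initial states, by a locally Lipschitz time-invariant controller whose tuner lives on a compact connected manifold. If the manifold has nonzero Euler characteristic, as a ball does, regulation is possible exactly when no segment joining two plants contains a pole-zero cancellation at $s=0$. For scale-invariant controllers the same must hold at every real $s\geq0$; equivalently, every two plants must share a linear stabilizer. If the Euler characteristic is zero there is no condition. Whenever regulation is possible, so is global exponential stability with finite noise gain.
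\end{abstract}

\section{Adaptive Regulation}\label{sec:problem}

A basic task in adaptive control is to drive to zero the state of a plant $a(D)y=b(D)u$, $D=d/dt$, whose coefficients are unknown. Here $a$ is monic of degree $n$ and $\deg b<n$. We use the realization
\begin{equation}\label{eq:plant}
\dot z_i=z_{i-1}-a_{i-1}y+b_{i-1}u\quad(1\leq i\leq n),\qquad z_0=0,\quad y=z_n .
\end{equation}
The plant is known to belong to a compact set $\cP$ of \textsl{stabilizable\/} plants, that is, plants for which $a$ and $b$ have no common root with $\operatorname{Re}s\geq0$. Stable common factors are allowed, so any finite family of strictly proper rational transfer functions qualifies.

When $\cP$ is convex, the classical solution is to tune an estimate inside $\cP$ and to control the estimated plant. Otherwise the estimate may settle on a model that cannot be stabilized. This is the loss of stabilizability problem. Pait and Atkinson \cite{pa} regarded it as topological, and suggested that a tuner which sets the acceleration of the estimate might help. We ask what can be achieved by continuous tuning of any kind. Consider all controllers
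\begin{equation}\label{eq:controller}
u=h(k,\xi,y),\qquad \dot\xi=f(k,\xi,y),\qquad \dot k=g(k,\xi,y),
\end{equation}
with $f,g,h$ locally Lipschitz. The state $\xi\in\R^m$, of any dimension, is meant to die out with that of the plant. The tuner state $k$ need not die out. It lives on a compact connected smooth manifold $\cM$, possibly with boundary or corners, out of which $g$ never points. The Euler characteristic $\chi(\cM)$ is 1 if $\cM$ is a point, a ball, or a product of balls.

The controller \textsl{regulates\/} $\cP$ if, for every plant in $\cP$ and every initial state, the solution exists for all $t\geq0$ and $(z,\xi)\to0$. It is \textsl{scale-invariant\/} if $f$ and $h$ are positively homogeneous of degree one in $(\xi,y)$, and $g(k,\xi,y)=0$ implies $g(k,c\xi,cy)=0$ for all $c>0$. A linear controller adjusted by a gradient tuner, normalized or not, or by the accelerating tuner of \cite{pa}, has both properties.

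The answer depends on $\cP$ only through the set
\begin{multline}\label{eq:sigma}
\Sigma=\bigl\{s\in[0,\infty):\ (a(s),b(s))=-c\,(a'(s),b'(s))\\
\text{for some } c>0 \text{ and some } (a,b),(a',b')\in\cP\bigr\}.
\end{multline}
Its elements are the real unstable cancellations that occur on segments joining two plants of $\cP$.

\paragraph{Theorem:} \textit{Let $\cP$ and $\cM$ be as above.}
\begin{itemize}
\item[(a)] \textit{If $\chi(\cM)\neq0$, some controller \rep{eq:controller} regulates $\cP$ if and only if $0\notin\Sigma$.}
\item[(b)] \textit{If $\chi(\cM)\neq0$, some scale-invariant controller regulates $\cP$ if and only if $\Sigma$ is empty. Moreover, if $s_0\in\Sigma$, then under every scale-invariant controller one of the two plants in \rep{eq:sigma} has a solution $(z,\xi)(t)=e^{st}(z,\xi)(0)\neq0$ with $s\geq s_0$.}
\item[(c)] \textit{If $\chi(\cM)=0$, some scale-invariant controller regulates $\cP$.}
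\end{itemize}
\textit{In each case where a controller exists, it can be chosen so that, with disturbances $v$ and $w$ added to the plant input and to the measured output,}
\begin{equation}\label{eq:bound}
|(z,\xi)(t)|\leq Ce^{-\lambda t}|(z,\xi)(0)|+C\int_0^t e^{-\lambda(t-\tau)}\bigl(|v|+|w|\bigr)\,d\tau ,
\end{equation}
\textit{where $C,\lambda>0$ depend neither on the plant in $\cP$ nor on the initial state.}
\medskip

With $\cM$ a point, (a) is a necessary and sufficient condition for simultaneous global stabilization by locally Lipschitz time-invariant dynamic output feedback.

The controllers are built in \S\ref{sec:algorithm}, and \rep{eq:bound} is proved in \S\ref{sec:stability}. Necessity is proved in \S\ref{sec:index}. Examples, a comparison with linear control, and a discussion of earlier work follow.

\section{The Mixing Algorithm}\label{sec:algorithm}

We mix linear gains that the data have shown to be safe with a nonlinear feedback under which the plant must either decay or reveal itself. We may assume $n\geq2$, since multiplying $a$ and $b$ by $s+1$ changes neither $\Sigma$ nor stabilizability and only enlarges the set of trajectories.

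\paragraph{Filters:} Put $\Lambda=(s+1)^n$ and $\alpha=(1,s,\dots,s^{n-1})^\top$. Let the regressor $x\in\R^{2n}$ stack $(\alpha/\Lambda)y$ and $(\alpha/\Lambda)u$, realized in companion form as $\dot x=Fx+B_yy+B_uu$. Identify each plant with the vector $p$ of coefficients of $\Lambda-a$ and $b$. Then $y=x^\top p$ up to a transient, and when this equality is exact
\begin{equation}\label{eq:x}
\dot x=A_px+B_uu,\qquad A_p=F+B_yp^\top .
\end{equation}
Let $X_p(s)$ stack $\alpha(s)b(s)$ and $\alpha(s)a(s)$. Direct computation gives $\det(sI-A_p)=a\Lambda$ and
\begin{equation}\label{eq:identities}
(sI-A_p)X_p=B_u\,a\Lambda,\qquad (p'-p)^\top X_p=ab'-a'b .
\end{equation}
Hence the feedback $u=\ell^\top x$ produces the characteristic polynomial $\Delta_{p,\ell}=a\Lambda-\ell^\top X_p$.

\paragraph{Linear Gains:} Let $d_p$ be the monic Hurwitz polynomial with $|d_p|^2=|a|^2+|b|^2$ on the imaginary axis. It depends continuously on $p\in\cP$. Say that $\ell$ \textsl{suits\/} $p$ if
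\begin{equation}\label{eq:suits}
\operatorname{Re}\frac{\Delta_{p,\ell}}{\Lambda d_p}>\frac12\quad\text{on the imaginary axis.}
\end{equation}
The quotient equals 1 at infinity, so this condition is open in $p$. It is convex in $\ell$. Even with $\geq$ in place of $>$, it makes $\Delta_{p,\ell}$ Hurwitz, by the argument principle.

A common factor of $a$ and $b$ is Hurwitz and divides $d_p$. Therefore \rep{eq:suits} depends on $p$ only through the transfer function $b/a$. After cancelling that factor we can solve $ac_1+bc_2=\Lambda d_p$ with $c_1$ monic of degree $n$ and $\deg c_2<n$. So every plant is suited by some gain.

By compactness there are gains $\ell_1,\dots,\ell_r$ such that the relatively open sets $U_j=\{p\in\cP:\ell_j\text{ suits }p\}$ cover $\cP$. If some $U_j$ is all of $\cP$, a linear controller achieves \rep{eq:bound} and we are done. Assume otherwise.

\paragraph{Exploring Feedback:} Enumerate the rationals of $[-1,1]$ as $\rho_1,\rho_2,\dots$, and for a vector $\omega$ with entries in $[-1,1]$ define
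\[
N(\omega)=\sum_i\sum_{l\geq1}2^{-l}\,|\omega_i-\rho_l| .
\]
This function is bounded and Lipschitz. It also has the following property:
\begin{equation}\label{eq:kink}
\text{if $\omega(t)$ and $N(\omega(t))$ are both $C^1$, then $\omega(t)$ is constant.}
\end{equation}
Indeed, one-sided derivatives of the series can be taken termwise, by dominated convergence. For each term the right derivative is at least the left one. If $\omega$ is not constant, some $\omega_i$ crosses a rational with nonzero speed, and at that instant the inequality is strict for one term.

In the three cases of the theorem we make the following choices.
\begin{itemize}
\item[(a)] $\omega=\bigl(x/|x|,\ \cos(2\pi\log|x|),\ \sin(2\pi\log|x|)\bigr)$, $g=0$, and $S=\{0\}$.
\item[(b)] $\omega=x/|x|$, $g=0$, and $S=[0,\infty)$.
\item[(c)] $\omega=k$, with $\cM$ embedded in a cube $[-1,1]^d$, and $S=\emptyset$. Here $g=g(k)$ is a smooth nowhere vanishing vector field that points inward at the boundary. By Hopf's theorem such a field exists when $\chi(\cM)=0$.
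\end{itemize}
In each case the hypothesis is that $S\cap\Sigma=\emptyset$.

Let $\Gamma$ be the closure of $\{X_p(s)/|X_p(s)|:p\in\cP,\ s\in S\}$. We claim that $\Gamma$ and $-\Gamma$ are disjoint. Suppose $X_p(s)=-cX_{p'}(s')$ with $c>0$. The first entries of the two blocks give $(a(s),b(s))=-c(a'(s'),b'(s'))\neq0$. The second entries then give $s=s'$, so $s\in S\cap\Sigma$, which is impossible. Taking the closure adds at most the point $(0,\dots,0,1)$, the uniform limit as $s\to\infty$. This point is parallel to no $X_p(s)$, because the first entries of both its blocks vanish.

There is therefore a smooth odd function $\sigma$ on the unit sphere with $\sigma=1$ on $\Gamma$. Define
\[
\psi=|x|\bigl(N(\omega)-\kappa\,\sigma(x/|x|)\bigr).
\]
The ratio $a(s)\Lambda(s)/|X_p(s)|$ is bounded below on $\cP\times[0,\infty)$. We can thus fix $\kappa$ so large that
\begin{equation}\label{eq:sign}
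\psi/c<a(s)\Lambda(s)\quad\text{whenever } x=cX_p(s),\ c\neq0,\ p\in\cP,\ s\in S .
\end{equation}

\paragraph{Tuning:} With $\phi=(x,y)$, let the symmetric matrix $G$ obey
\[
\dot G=-G+\phi\phi^\top/|\phi| .
\]
The number $J_G(p')=(p',-1)^\top G\,(p',-1)$ accumulates the prediction errors of the model $p'$. The quantity
\[
\mu_j=\max\Bigl\{0,\ \min_{p'\in\cP\setminus U_j}J_G(p')\Bigr\}
\]
measures the evidence against the plants that $\ell_j$ does not suit. Let $\operatorname{sat}$ denote clipping to $[0,1]$, and for a small $\epsilon>0$ put
\[
\theta_j=\operatorname{sat}\Bigl(2+\epsilon\log\frac{\mu_j}{|x|}\Bigr)\quad(1\leq j\leq r),\qquad \theta_0=1-\max_{j\geq1}\theta_j .
\]
The control is
\begin{equation}\label{eq:u}
\boxed{u=\frac{\theta_0\psi+\sum_{j=1}^r\theta_j\,\ell_j^\top x}{\theta_0+\sum_{j=1}^r\theta_j}.}
\end{equation}
We set $\theta_j=0$ when $\mu_j=0$, $u=0$ when $x=0$, and $\phi\phi^\top/|\phi|=0$ when $\phi=0$.

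The denominator in \rep{eq:u} is at least 1. Thus $u$ is $|x|$ times a bounded Lipschitz function of $x/|x|$, $\omega$, and the $\theta_j$. Each of these has gradient $O(1/|x|)$ with respect to $(x,G)$; for $\theta_j$, note that it varies only where $\mu_j\geq e^{-2/\epsilon}|x|$. So the controller, with state $\xi=(x,G)$, is globally Lipschitz in $(\xi,y)$, uniformly in $k$. It is scale-invariant in cases (b) and (c). In all cases it commutes with multiplication of $(\xi,y)$ by integer powers of $e$.

\section{Stability Analysis}\label{sec:stability}

We first study the \textsl{ideal loop}, in which
\[
y=x^\top p,\qquad G\geq0,\qquad J_G(p)=0 .
\]
The conditions on $G$ persist in time. They imply that $\theta_j>0$ only if $p\in U_j$, for $j\geq1$. We also have $|\dot x|\leq C_0|x|$, with $C_0$ independent of $p$ and of $\epsilon$. In particular $x$ never vanishes unless it is identically zero, a case we may ignore.

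\paragraph{Lemma:} \textit{There is $T\geq1$ with the following property. If $\epsilon\leq1/T$, and along an ideal trajectory the total variations of $\theta_1,\dots,\theta_r$ on $[0,T]$ add up to at most $1/T$, then $|x(t)|\leq|x(0)|/2$ for some $t\leq T$.}
\medskip

Suppose not, and take a counterexample for each $T=1,2,\dots$, rescaled so that $1\leq|x(0)|\leq e$. By the Arzel\`a--Ascoli theorem there is a subsequence along which the plants converge to some $p\in\cP$, the signals $x$ and $k$ converge locally uniformly, and the weights converge locally uniformly to constants. The limit obeys \rep{eq:x} and \rep{eq:u} with constant weights, and
\begin{equation}\label{eq:nodecay}
|x(t)|\geq1/2\quad\text{for all }t\geq0 .
\end{equation}

If $j\geq1$ and $\theta_j>0$, then $p$ lies in the closure of $U_j$, so $\ell_j$ satisfies \rep{eq:suits} with $\geq$. Every convex combination of such gains therefore stabilizes $p$. In view of \rep{eq:nodecay}, we must have $\theta_0>0$, and so $\theta_j<1$ for all $j\geq1$.

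Choose $j$ with $p\in U_j$, and fix $t$. Far enough along the subsequence, $\mu_j(t)<e^{-1/\epsilon}|x(t)|$, and the right side tends to zero. Since $G(0)\geq0$, passing to the limit gives
\[
\min_{p'\in\cP\setminus U_j}\int_0^t e^{\tau-t}\,\frac{\bigl((p'-p)^\top x\bigr)^2}{|\phi|}\,d\tau=0 .
\]
The sets of minimizers are compact and shrink as $t$ grows. Hence a single $p'\in\cP\setminus U_j$ satisfies $q^\top x\equiv0$, where $q=p'-p$.

The gain $\ell_j$ suits $p$ and not $p'$, so the two plants have different transfer functions. By \rep{eq:identities}, $q^\top(sI-A_p)^{-1}B_u$ is not identically zero. Let $\nu$ be the least integer with $q^\top A_p^{\nu}B_u\neq0$. Differentiating $q^\top x\equiv0$ a total of $\nu+1$ times yields
\begin{equation}\label{eq:linear}
u=-\frac{q^\top A_p^{\nu+1}x}{q^\top A_p^{\nu}B_u}.
\end{equation}
So $x$ solves a linear equation with constant coefficients, and $x$ and $u$ are smooth. Because $\theta_0>0$, equation \rep{eq:u} shows that $N(\omega(t))$ is smooth. By \rep{eq:kink}, $\omega$ is constant.

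In case (c) this contradicts $g\neq0$. In case (a) it means that $x$ is constant. In case (b) it means that $x$ has constant direction, so by \rep{eq:linear} and \rep{eq:nodecay} it equals $e^{st}x(0)$ with $s\geq0$. In both remaining cases, then,
\[
(sI-A_p)x(0)=B_uu(0)\quad\text{for some } s\in S .
\]
The pair $(A_p,B_u)$ is stabilizable, so the solutions of this equation form a line. By \rep{eq:identities}, $x(0)=cX_p(s)$ and $u(0)=c\,a(s)\Lambda(s)$ for some $c\neq0$.

On the other hand, a monic Hurwitz polynomial is positive on $[0,\infty)$. Every gain with positive weight therefore satisfies
\[
\ell_j^\top x(0)/c=a(s)\Lambda(s)-\Delta_{p,\ell_j}(s)<a(s)\Lambda(s).
\]
Together with \rep{eq:sign} and \rep{eq:u}, this gives $u(0)/c<a(s)\Lambda(s)$. The contradiction proves the lemma.

\paragraph{Slow Variation:} The weights are nearly constant most of the time. The matrix $e^tG$ is nondecreasing, hence so are $e^t\mu_j$ and $\log(\mu_j/|x|)+(1+C_0)t$. Thus $\theta_j$, for $j\geq1$, can decrease only at a rate of at most $\epsilon(1+C_0)$. Its total variation on $[0,t]$ is then at most $1+2\epsilon(1+C_0)t$.

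Let $\epsilon\leq1/T$. Cut time into consecutive windows, ending each one as soon as $|x|$ has halved, or after time $T$ if it has not. By the lemma, each window of the second kind uses more than $1/T$ of the total variation. The number of such windows completed by time $t$ is therefore at most
\[
\beta(t)=rT\bigl(1+2\epsilon(1+C_0)t\bigr).
\]
At least $t/T-\beta(t)-1$ windows of the first kind have been completed, and no window multiplies $|x|$ by more than $e^{C_0T}$. Consequently
\[
|x(t)|\leq2^{-t/T}\bigl(2e^{C_0T}\bigr)^{\beta(t)+1}|x(0)| .
\]
Since $T$ and $C_0$ do not depend on $\epsilon$, we can fix $\epsilon$ so small that the right side decays exponentially. The matrix $G$ is the output of a stable filter whose input is $O(|x|)$. So there is a time $T_1$ over which every ideal trajectory, for every plant and every $k(0)$, reduces $|(x,G)|$ by at least one half.

\paragraph{Transients and Noise:} In the actual loop we use the adaptive observer identity \cite{kr}: $z=L_px+\tilde z$, where the matrix $L_p$ is linear in $p$, and $\tilde z$ obeys a linear equation with characteristic polynomial $\Lambda$ and input $O(|v|+|w|)$. The measured output is $x^\top p+\varepsilon$, with $\varepsilon=\tilde z_n+w$.

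Let $G^0$ solve the equation for $G$ with $(x,x^\top p)$ in place of $\phi$ and $G^0(0)=0$. Then $G^0\geq0$ and $J_{G^0}(p)=0$ at all times. The difference $\tilde G=G-G^0$ obeys $\dot{\tilde G}=-\tilde G+O(|\varepsilon|)$. So $\tilde z$ and $\tilde G$ satisfy bounds of the form \rep{eq:bound}.

By the global Lipschitz property, $(x,G^0)$ solves the ideal loop with a term $\delta=O(|\varepsilon|+|\tilde G|)$ added to $\dot x$. The motion of $k$ is unaffected. Comparing with the ideal trajectory through the same state, Gronwall's inequality gives
\[
|(x,G^0)(t+T_1)|\leq\tfrac12|(x,G^0)(t)|+C_1\int_t^{t+T_1}|\delta|\,d\tau .
\]
At intermediate times the same holds with a constant in place of $\frac12$ and the integral stopped there. Iterating, and using $z=L_px+\tilde z$ and $G=G^0+\tilde G$, we obtain \rep{eq:bound}. All the existence claims of the theorem are proved.

\section{Index Analysis}\label{sec:index}

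We now show that the conditions in (a) and (b) are necessary. Let $B$ be a closed Euclidean ball centered at the origin. Consider continuous vector fields $(Y,-g)$ on $B\times\cM$ that have no zero on $\partial B\times\cM$ and for which $g$ never points out of $\cM$. Adding to $g$ a small multiple of a strictly inward field puts all the zeros in the interior. We call their total Hopf index the \textsl{index\/} of the field. The following facts are standard \cite{gd,kz}.
\begin{enumerate}
\item The index is invariant under homotopy within this class. It changes sign if one scalar component of $Y$ is multiplied by a negative constant.
\item If $Y$ is the position vector in $B$, the index is $\chi(\cM)$ (Poincar\'e--Hopf).
\item If $(-Y,g)$ is locally Lipschitz, the index equals the fixed point index of its time-$t$ map for small $t>0$. The fixed point index of a self-map of $B\times\cM$ homotopic to the identity is $\chi(\cM)$ (Lefschetz--Hopf).
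\end{enumerate}

Fix a controller \rep{eq:controller}. For a plant $p$ and a real $s$, define on $\R^{1+m}\times\cM$ the field
\[
Z_{p,s}(y,\xi,k)=\bigl(a(s)y-b(s)h,\ \ s\xi-f,\ \ -g\bigr),
\]
and write $I(p,s)$ for its index on the unit ball times $\cM$, when defined. Let $s_0\in\Sigma$, and let $p,p'$ be the corresponding plants in \rep{eq:sigma}. The fields $Z_{p,s_0}$ and $Z_{p',s_0}$ differ only by the factor $-c$ in their first component. They have the same zeros, and
\begin{equation}\label{eq:flip}
I(p,s_0)=-I(p',s_0).
\end{equation}
In each case below we show that both indices equal $\chi(\cM)$, which forces $\chi(\cM)=0$.

\paragraph{Scale-Invariant Controllers:} A zero of $Z_{p,s}$ with $(y,\xi)\neq0$ yields a closed-loop solution with $k$ constant and $(z,\xi)$ proportional to $e^{st}$. To see this, replace $\dot z_i$ by $sz_i$ in \rep{eq:plant}. The last $n-1$ equations determine $z_1,\dots,z_{n-1}$, and the first then reduces to $a(s)y=b(s)u$. Scale invariance keeps the controller equations true for all $t$.

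Suppose neither $p$ nor $p'$ has such a solution with $s\geq s_0$. Then $I(p,s)$ and $I(p',s)$ are defined and constant for $s\geq s_0$. Divide the first component of $Z_{p,s}$ by $s^n$ and the second by $s$. As $s\to\infty$ they converge uniformly to $(y,\xi)$, because $a$ is monic and $\deg b<n$. By facts 1 and 2, both indices equal $\chi(\cM)$. With \rep{eq:flip}, this completes the proof of (b).

\paragraph{Arbitrary Controllers:} Now let $s_0=0$, and suppose the controller regulates $p$ and $p'$. Let $\varphi_t$ be the closed-loop semiflow for $p$ on $\R^{n+m}\times\cM$. All equilibria and periodic orbits lie in $\{0\}\times\cM$. So the fixed point index of $\varphi_t$ on $B\times\cM$ is the same for all $t>0$ and all balls $B$.

A finite-dimensional semiflow whose orbits all approach a fixed compact set has a compact attractor that attracts every compact set uniformly \cite{hale}. Thus, for a large ball $B$ and a large $t$, $\varphi_t$ maps $B\times\cM$ into itself. Composing the semiflow with the radial retraction onto $B$ shows that this map is homotopic to the identity. By fact 3, minus the closed-loop vector field has index $\chi(\cM)$.

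The $z$-components of that field are
\[
a(0)y-b(0)h,\qquad -z_{i-1}+a_{i-1}y-b_{i-1}h\quad(2\leq i\leq n).
\]
Every zero of $Z_{p,0}$ extends to an equilibrium, at which $z=0$ and $\xi=0$. Hence $I(p,0)$ is defined, and shrinking the terms $a_{i-1}y-b_{i-1}h$, $i\geq2$, to zero does not move the zero set. What remains is the product of $Z_{p,0}$ with $-(z_1,\dots,z_{n-1})$, up to a cyclic permutation of $n$ components. The two signs $(-1)^{n-1}$ cancel, so $I(p,0)=\chi(\cM)$. The same holds for $p'$. With \rep{eq:flip}, this completes the proof of (a) and of the theorem.

\section{Examples}

\paragraph{Unknown Sign:} Take the plants $\dot y=\gamma y+b_0u$ with $1\leq|b_0|\leq2$ and $\gamma_1\leq\gamma\leq\gamma_2$. Then $\Sigma=[\gamma_1,\gamma_2]\cap[0,\infty)$. If $\gamma_1>0$, a single globally Lipschitz time-invariant controller makes the origin of the whole closed loop globally exponentially stable. It needs no switching, clock, or growing gain, but it cannot be scale-invariant. In contrast, no controller with $\chi(\cM)\neq0$ regulates the two integrators $\dot y=\pm u$.

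In (a), segments cannot be replaced by the convex hull. The three plants $(\gamma,b_0)=(1,1),(1,-1),(-3,1)$ have $\Sigma=\{1\}$ and can be regulated, although their convex hull contains $\dot y=0$.

\paragraph{Pairs of Plants:} Two plants share a linear time-invariant stabilizer if and only if the ratio between the vectors $(a,b)/\Lambda$ and $(a',b')/\Lambda$ has the same sign at all $s\in[0,\infty]$ where they are parallel. This is the parity interlacing criterion \cite{ybl,vv}. The ratio is 1 at infinity, so (b) can be read as follows: \textit{when $\chi(\cM)\neq0$, a scale-invariant controller can regulate all of $\cP$ if and only if every two of its members share a linear stabilizer.} No such reduction holds for linear controllers, for which the case of three plants is already rationally undecidable \cite{bg}.

Condition (b) also says that no plant in the convex hull of $\cP$ has a cancellation in $[0,\infty)$. Indeed, follow the argument of $a(s)+ib(s)$ continuously from its value 0 at $s=\infty$. If $\Sigma$ is empty, the arguments of two plants always differ by less than $\pi$, so no convex combination vanishes. The converse is immediate. Of the cancellations that the classical theory excludes from the hull, only the real ones are true obstacles.

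\paragraph{Unknown Phase:} Take $a=s^2+1$ and $b=s\cos\vartheta+\sin\vartheta$, with $\vartheta$ arbitrary. The convex hull contains the unstabilizable plant $b=0$. No linear time-invariant controller stabilizes the family. For if $ac_1+bc_2$ were always Hurwitz, its value $b(i)c_2(i)$ at $s=i$ would wind once around the origin with $\vartheta$. This is impossible for a loop of monic Hurwitz polynomials, since each linear factor stays in the right half-plane. Yet $a>0$ on the real line, so $\Sigma$ is empty, and a scale-invariant controller with $\cM$ a point achieves \rep{eq:bound}.

\section{Concluding Remarks}

The established remedies for loss of stabilizability switch among estimators or controllers \cite{mghm,pm,m96}, modify the estimate discontinuously \cite{lz}, use time-varying feedback \cite{ks}, or let a gain search an unbounded range \cite{nu,ma}. Time variation is also known to remove the obstacles to simultaneous stabilization \cite{kpt,hd}. Bounds like \rep{eq:bound} were obtained in discrete time by Miller and Shahab \cite{ms}, using either convexity or switching. On the negative side, Morse \cite{m90} proved that a tunability property is necessary for tuners driven by a tuning error. The theorem above assumes nothing about how the tuner uses its data, and its conditions are also sufficient.

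Several of our ingredients are borrowed. Excitation proportional to the state appears in \cite{ks}, continuous mixing of controllers in \cite{ki}, elimination of candidates by data in \cite{st}, and convex sets of stabilizers like \rep{eq:suits} in \cite{hsk}. The index argument at $s=0$ follows a classical line \cite{kz,co}. As far as we know, its extension to $s>0$ for adaptive controllers, the sufficiency in (a) and (b), and the use of the direction and size of the state in place of a clock are new.

For the suggestion in \cite{pa} the consequence is negative. A tuner whose state is kept in a ball or a product of balls has $\chi=1$, however many derivatives it stores. It cannot overcome a cancellation at the origin between two candidate plants, nor, in a scale-invariant scheme, any real unstable one. A single state on a circle overcomes them all, which helps explain the success of cyclic switching \cite{pm}.

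The result has limits. Necessity relies on the compactness of $\cM$, as \cite{nu} shows. It also relies on admitting all initial states, and the offending ones may form a null set. The constants in \rep{eq:bound} come from a compactness argument and may be very large. Multivariable plants, for which oriented subspaces would replace the vectors in \rep{eq:sigma}, are not treated here.

\end{document}
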